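# The price of input clipping in pellet fuelling: Does sigma-delta modulation need twice the actuator speed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a tokamak plasma can be regulated with frozen fuel pellets, which a centrifuge releases at periodic launch slots. For a first-order plasma model, Jansen, Petri, van Berkel and Heemels proved that a neuromorphic controller ultimately keeps the density error within one pellet. Their guarantee for sigma-delta modulation with input clipping asks for a centrifuge that is twice as fast. We show, for the same model, that this factor cannot be lowered. At any fixed speed ratio below two, and for pellets that are small enough relative to the reference, no threshold gives even one solution with this ultimate bound. Exceptions appear when the speed is matched to the pellet size. For small pellets and ratios bounded away from two, they are confined to narrow windows at certain rational ratios. These ratios begin with 4/3, 7/5, 10/7, 13/9, 16/11, 19/13, 3/2 and accumulate only at 2. Near these seven values, and infinitely many others, we construct exactly tuned loops that respect the bound from an open interval of initial errors. Ratios up to 4/3 are impossible for every pellet size.

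## 1 Introduction

Pellet injection fuels a fusion plasma in discrete amounts. Each pellet raises the density almost instantaneously, after which the density decays until the next pellet arrives. A centrifuge injector offers one launch slot per rotation, so its speed limits the density that can be sustained. It is therefore important to know how much of this speed a given controller can use.

Jansen, Petri, van Berkel and Heemels [1], building on [2], [3], study this question for a first-order model with confinement time $\tau$, reference $r$, pellet size $\alpha$ and slot period $T_c$. Their controllers integrate the density error and fire when the integral reaches a threshold. In terms of the speed ratio
$$D:=\frac{\tau}{T_c}\ln\frac{r}{r-\alpha},$$
they obtain the ultimate error bound $\alpha$, for suitable thresholds, in the following cases.

- *Neuromorphic (NM) control* resets the integrator to zero. Any $D>1$ suffices [1, Theorem 1]. The same holds if the integrator is reduced modulo the threshold [1, Proposition 3].
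- *Sigma-delta modulation (SDM) with input clipping* subtracts the threshold once and saturates the integrator input against wind-up. Here $D>2$ suffices [1, Proposition 2]. According to [1], clipping is also used in the ASDEX Upgrade pellet controller.

The factor two is supported in [1] by a worst-case argument for one launch and by a simulation, with the caveat that it may be conservative. This leaves open whether the worst case recurs in steady state, and whether a better threshold avoids it.

The main contribution of this work is a lower bound that covers all thresholds and all solutions. For $1\le D\le2-\varepsilon$ and small $\alpha/r$, the ultimate error exceeds $\alpha$ by a fixed fraction, unless $D$ lies in one of finitely many windows of width $\alpha/r$. In particular, the constant 2 in [1, Proposition 2] is optimal. We also determine the first seven windows and show that each contains a design with solutions that respect the bound. The infimum of the speed ratios at which any such solution exists is exactly $4/3$.

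The analysis rests on the observation that the plasma and the controller act as two integrators in series. For open-loop modulators of higher order, the connection with quadratic sequences and skew translations of the torus is classical, see [4], [5]. Locking to rational firing rates is known for leaky modulators and contracted rotations, where every rational rate occurs [6], [7]. In the clipped feedback loop, the linear part of the saturation breaks the skew translation. We show that, in the small-pellet limit, solutions that respect the bound never launch from this linear part, and that only a discrete set of rates survives. We are not aware of an earlier lower bound on the required speed of this loop that separates it from NM control for all thresholds.

Section 2 collects preliminaries and Section 3 gives the model. The lower bounds are stated in Section 4 and the constructions in Section 5. Section 6 adds a pellet preparation time, and Section 7 concludes. Proofs are in the appendices.

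## 2 Preliminaries

We write $[u]_+:=\max(0,u)$, $\{u\}$ for the fractional part of $u$, and $u\equiv v$ if $u-v\in\mathbb Z$. The mean of a sequence $(v_k)$ is $\lim_{N\to\infty}\frac1N\sum_{k=1}^Nv_k$. Hybrid systems and their solutions are understood as in [8].

We use Weyl's theorem [9]: if a real polynomial $\Pi$ has an irrational coefficient other than its constant term, then $e^{2\pi\mathrm i\Pi(k)}$ has mean zero and $\Pi(k)$ is equidistributed modulo 1. We also use the following fact about rotations.

**(M)** Let $v_k\in(L-1,L]$ and $v_{k+1}\equiv v_k-\omega$. If $\omega$ is irrational, the mean of $(v_k)$ is $L-\frac12$. If $\omega$ has reduced denominator $q$, the sequence cycles through $q$ points with spacing $1/q$. Its mean is then at most $L-\frac12+\frac1{2q}$, with equality exactly when one of the points is $L$.

## 3 Hybrid model with input clipping

We consider the system $\mathcal H_{\rm IC}$ of [1, Section 6.2], with $r>\alpha>0$ and $\tau,T_c,\Delta>0$. The density error $x\le r$, the integrator $\xi$ and the timer $T$ flow according to
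$$\dot x=\frac{r-x}{\tau},\qquad \dot\xi=\min\Big([x]_+,\frac{\Delta}{T_c}\Big),\qquad \dot T=1 \tag{1}$$
while $T\le T_c$. At $T=T_c$ the timer is reset to zero and
$$(x^+,\xi^+)=\begin{cases}(x,\xi)&\text{if }\xi\le\Delta,\\ (x-\alpha,\xi-\Delta)&\text{if }\xi\ge\Delta.\end{cases}\tag{2}$$
The second case is a *launch*. Both outcomes are allowed when $\xi=\Delta$. A *solution* is always a maximal solution with $x(0,0)\le r$ and $\xi(0,0)=T(0,0)=0$, the initial conditions of [1]. Its ultimate error is
$$E:=\limsup_{t+j\to\infty}x(t,j).$$
A lower bound on $E$ is also a lower bound on $\limsup|x|$.

We use the dimensionless parameters
$$a:=\frac\alpha r,\qquad h:=\frac{T_c}{\tau},\qquad \omega:=D-1,\qquad \delta:=\frac{\Delta}{\alpha T_c},\tag{3}$$
so that $e^{-hD}=1-a$. We call $\omega$ the *slack*. The guarantees of [1] cover $\omega>0$ for NM control and $\omega>1$ for clipped SDM.

For $x<r$, define $y$ by
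$$x=r(1-e^{-hy}).\tag{4}$$
During flow, $y$ increases by one per slot. The levels $x=0$ and $x=\alpha$ correspond to $y=0$ and $y=D$. Let
$$f(y):=-\frac1h\ln(e^{-hy}+a),\qquad \psi(y):=\int_0^{[y]_+}\min\Big(1,\frac{1-e^{-hu}}{a\delta}\Big)du.\tag{5}$$
Let $y_k$ be the value of $y$ just before launch $k$, and let the *residue* $z_k$ be the value of $\xi/\Delta$ just after it. Let $m_k$ be the number of slot periods from launch $k-1$ to launch $k$.

**Lemma 1.** *Every solution has infinitely many launches, and $z_k\in[0,1]$. For $k\ge3$,*
$$y_k=f(y_{k-1})+m_k,\qquad z_k-z_{k-1}=\psi(y_k)-\psi(f(y_{k-1}))-1.\tag{6}$$
*Moreover, $E=r(1-e^{-h\limsup y_k})$.*

The proof is given in Appendix A.

## 4 Lower bounds on the actuator speed

### 4.1 A bound for every pellet size

**Proposition 1.** *Consider $\mathcal H_{\rm IC}$ with any $r>\alpha$ and any $\Delta>0$. If $\omega\ge0$, then every solution satisfies, for every integer $n\ge1$,*
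$$E>r\big(1-e^{-h(2-\beta_n)}\big),\qquad \beta_n:=\frac1n+\frac{(n-1)\,\omega}{2}.\tag{7}$$
*For any $\omega\le1/3$, every solution satisfies $E>\alpha$.*

The proof is given in Appendix B. At the limiting NM speed $D=1$, letting $n\to\infty$ in (7) gives
$$E\ge\alpha(2-\alpha/r).$$
This is the upper bound obtained in [1, Remark 4] for $\Delta\to0$. That bound is therefore exact at this speed, and no other threshold improves it.

As an example, Fig. 6 of [1] uses $r=7\alpha$, $\tau=0.1$ s and $T_c=1/70$ s, so that $\omega\approx0.079$. Taking $n=5$ gives $E>1.46\,\alpha$ for every threshold and every solution.

### 4.2 Resonances

To motivate the next definition, suppose that every launch occurs with $x$ between the clipping level and $\alpha$. Then $\psi(f(y_k))=0$ and $\psi(y_k)=y_k-\lambda$ for a constant $\lambda\ge0$. For small pellets, $f(y)\approx y-D$. Eliminating $y_k$ from (6) then leads to the following conditions on the residues.

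**Definition 1.** A *pattern* for $\omega\in(0,1)$ is a sequence $(z_k)_{k\in\mathbb Z}$ in $[0,1]$ such that, for all $k$,
$$z_{k+1}-2z_k+z_{k-1}\equiv-\omega,\qquad z_k-z_{k-1}\le\omega.\tag{8}$$
The set $\mathcal S$ of *resonances* consists of all $\omega\in(0,1)$ that have a pattern. A pattern is *regular* if it is periodic, $\max z-\min z<1$, and $z_k$ exceeds the mean of the pattern whenever $z_k-z_{k-1}=\omega$.

The set $\mathcal S$ does not depend on the plasma or on the threshold.

**Theorem 1.** *The following properties hold.*

*(i) Every $\omega\in\mathcal S$ is rational, and so are the increments $z_k-z_{k-1}$ of its patterns. For every $\varepsilon>0$ there is $C_\varepsilon$ such that the reduced denominator $q$ of each $\omega\in\mathcal S$ satisfies*
$$q\le C_\varepsilon(1-\omega)^{-3-\varepsilon}.$$
*In particular, $\mathcal S\cap(0,1-\varepsilon]$ is finite.*

*(ii) The resonances up to $1/2$ are exactly*
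$$\tfrac13,\quad \tfrac25,\quad \tfrac37,\quad \tfrac49,\quad \tfrac5{11},\quad \tfrac6{13},\quad \tfrac12 .$$

*(iii) If $p,q$ are positive integers with $8q>9p^2$, then $1-p/q\in\mathcal S$.*

*All resonances listed in (ii) and (iii) have regular patterns.*

The proof is given in Appendix C.

### 4.3 Main analysis

The next theorem shows that the resonances govern the actual hybrid system. It makes no assumption on the threshold or on where launches occur.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Consider $\mathcal H_{\rm IC}$ with $a\le c$, $0\le\omega\le1-\varepsilon$ and any $\Delta>0$. If at least one solution satisfies $E\le(1+c)\alpha$, then there is $\omega_0\in\mathcal S$ such that*
$$\omega_0<\omega<\omega_0+a\tag{9}$$
*and*
$$\Big|\,\omega-\omega_0-a\Big(\omega_0-\frac{(1+\omega_0)\,\delta}{2}\Big)\Big|\le\varepsilon a.\tag{10}$$

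The proof is given in Appendix D. It uses compactness and does not provide a numerical value of $c$.

**Corollary 1.** *(i) Fix $D\in[1,2)$. There is $c>0$ such that, for $\alpha/r\le c$, every solution satisfies $E>(1+c)\alpha$ for every $\Delta>0$.*

*(ii) Fix $\varepsilon>0$. As $\alpha/r\to0$, the ratios $D\le2-\varepsilon$ at which some threshold and some solution give $E\le\alpha$ are covered by intervals of total length $O(\alpha/r)$.*

Indeed, only finitely many resonances lie below a fixed $\omega<1$, so (9) fails for small $a$. This gives (i). Item (ii) follows from (9) and Theorem 1(i), with Proposition 1 excluding $D<1$.

The condition $D>2$ in [1, Proposition 2] can thus not be replaced by $D>2-\varepsilon$, whatever rule is used to select the threshold. Condition (10) shows in addition that the exceptions are fragile. Fix $r,\alpha,T_c$ and $\Delta$, and vary $\tau$ within the range $D\le2-\varepsilon$. The confinement times that admit a solution with $E\le\alpha$ then lie in finitely many intervals of relative width $o(\alpha/r)$.

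## 5 Resonant designs

The windows in Theorem 2 cannot be removed.

**Theorem 3.** *Let $\omega_0\in\mathcal S$ have a regular pattern. For all $\tau,\alpha>0$ and all sufficiently small $a=\alpha/r$, there are $T_c,\Delta>0$ with*
$$\omega=\omega_0+a\omega_0+O(a^2)$$
*and a nonempty open interval of initial errors $x(0,0)$, from each of which the solution of $\mathcal H_{\rm IC}$ is unique and satisfies $|x(t,j)|<\alpha$ at all times.*

The proof is given in Appendix E. By Theorem 1, the result applies to the speed ratios $4/3$, $7/5$, $10/7$, $13/9$, $16/11$, $19/13$ and $3/2$, and to $2-p/q$ whenever $8q>9p^2$. Together with Proposition 1, it shows that the infimum of the ratios at which some solution has ultimate bound $\alpha$ is $4/3$, and that this infimum is not attained. The extremal designs fire in three slots out of four.

Resonant cycles also occur at moderate pellet sizes. Take the main example of [1], with $\alpha=10^{19}$ m$^{-3}$, $r=5\alpha$ and $\tau=0.1$ s. There, clipped SDM is run at 140 Hz. At 70 Hz we have $D\approx1.562$, which lies in the window above $3/2$.

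Firing in two slots out of three gives a periodic density whose launch values are $y\approx1.519$ and $y'\approx0.965$. The balance equation $\psi(y)+\psi(y')=2$ has the solution $\Delta\approx4.82\cdot10^{16}$ s/m$^3$. With this threshold the closed loop sustains the cycle, and $x/\alpha$ stays between $-0.36$ and $0.98$.

**Remark 1.** Theorem 3 requires an exactly tuned threshold and concerns an interval of initial errors. We do not prove that a resonant design attracts all solutions. The lower bounds of Section 4 hold for all solutions.

## 6 Pellet preparation time

Suppose that, as in [1, Section 7], a time $T_{\rm prep}$ must pass after $t=0$ and after each launch before a pellet is available. Assume $(l-1)T_c<T_{\rm prep}<lT_c$ for an integer $l\ge2$. Rule (2) then applies from the $l$-th slot after a launch onwards, and earlier slots only reset the timer.

To prevent wind-up, we replace the clipping level in (1) by $\Delta/(lT_c)$. Accordingly, set
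$$\omega:=D-l,\qquad \delta:=\frac{\Delta}{l\alpha T_c},\tag{11}$$
and let $z_k$ be the value of $l\xi/\Delta$ after launch $k$. NM control achieves the bound $\alpha$ for any $\omega>0$ [1, Proposition 4].

**Proposition 2.** *The following hold for the clipped loop with preparation time.*

*(i) If $\omega>1$ and $0<\Delta\le lT_c\big(r-(r-\alpha)e^{(l+1)h}\big)$, every solution satisfies $\limsup|x|\le\alpha$.*

*(ii) Proposition 1 and Theorems 2 and 3 remain valid, with $2-\beta_n$ replaced by $l+1-\beta_n$ in (7) and $1+\omega_0$ replaced by $l+\omega_0$ in (10). The set $\mathcal S$ is unchanged. The constants may depend on $l$.*

The proof is given in Appendix F. For small pellets and away from resonance, clipping therefore raises the critical value of $D$ from $l$ to $l+1$. The factor two is the case $l=1$ of a loss of exactly one slot.

## 7 Conclusion

For the first-order plasma model, the doubled actuator speed in the guarantee for clipped SDM is necessary in the small-pellet limit. Slower centrifuges allow the one-pellet bound only near a discrete set of speed ratios, the smallest of which is $4/3$. The speed advantage of NM control over clipped SDM thus persists when the threshold is optimised.

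It remains open whether a resonant design can attract every solution. It would also be useful to have an explicit constant in Theorem 2, and to know whether every resonance can be realised.

## Appendix A. Proof of Lemma 1

Appendices A, B, D and E are written for any $l\ge1$, using (11). The system $\mathcal H_{\rm IC}$ is the case $l=1$.

If launches stopped, then $x\to r$ and $\xi\to\infty$, which forces a launch. So there are infinitely many.

The variable $\zeta:=l\xi/\Delta$ grows by at most one per slot. A launch requires $\zeta\ge l$ and subtracts $l$, so $z_k\ge0$. Count $t=0$ as index $0$, with $z_0=0$. Always $m_k\ge l$. If $m_k=l$, then $z_k\le z_{k-1}$. If $m_k>l$, the preceding slot was available and unused, so $\zeta\le l$ there and $z_k\le1$. Hence $z_k\in[0,1]$.

After the first launch $x<r$, so $y$ is finite. By (4), a launch maps $y$ to $f(y)$, and $d\zeta/dy=\psi'(y)$ during flow. This gives
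$$y_k=f(y_{k-1})+m_k,\qquad z_k-z_{k-1}=\psi(y_k)-\psi(f(y_{k-1}))-l.\tag{A.1}$$
The formula for $E$ holds because $x$ increases between launches. ∎

We record three further facts. Since $f(D)=0$ and $0<f'<1$,
$$f(y)\le0\ \Longrightarrow\ y\le f(y)+D.\tag{A.2}$$
The function $g(y):=y-f(y)$ satisfies $g(D)=D$ and $g'(y)=ae^{hy}/(1+ae^{hy})$. For bounded $y$ and bounded $D\ge1$, we therefore have
$$g(y)=D-a(D-y)+O(a^2)\qquad(a\to0).\tag{A.3}$$
Finally, if $m_k=l$ for all large $k$, then $e^{-hy_k}=e^{-hl}(e^{-hy_{k-1}}+a)$ converges to $a/(e^{hl}-1)$. If $\omega\ge0$, then $a\ge1-e^{-hl}$, so in this case
$$y_k\to y^*\le l,\qquad f(y^*)=y^*-l\le0.\tag{A.4}$$

## Appendix B. Proof of Proposition 1

Let $G_k:=z_k-z_{k-1}$ and $\kappa:=1-\psi(1)\in(0,1)$. Then $\psi(y)\le[y]_+$ for all $y$, and $\psi(y)\le y-\kappa$ for $y\ge1$. By (A.1),
$$G_k\le m_k-l,\qquad G_k\le\psi(y_k)-l.\tag{B.1}$$
In particular, $y_k\le l$ implies $G_k\le-\kappa$. Since $z_k$ is bounded, $\limsup y_k\ge l$. This proves $E>\alpha$ for $\omega<0$.

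Let $\omega\ge0$ and suppose that $\limsup y_k\le l+1-\beta_n$. With $\beta:=\beta_n-\kappa/(2n)>0$, we have $y_k\le l+1-\beta$ for all large $k$. Call $k$ *late* if $m_k>l$ and $y_k>l$. By (B.1), all other indices have $G_k\le0$.

**Loss of residue before a late launch.** Let $k$ be late and large. Then $\beta<1$ and $G_k\le1-\beta-\kappa$. Let $J$ be the largest integer in $[0,n-1]$ with $J\omega\le\beta$. We claim that
$$y_{k-j}\le l-\beta+j\omega\le l\qquad(1\le j\le J).$$
For $j=1$, apply (A.2) to $f(y_{k-1})=y_k-m_k\le-\beta$. If the claim holds for $j<J$, then $f(y_{k-j-1})\le-\beta+j\omega\le0$, and (A.2) gives it for $j+1$.

The indices $k-J,\dots,k-1$ are thus not late, and $G_{k-j}\le-\beta+j\omega$. Consequently
$$\sum_{j=0}^JG_{k-j}\le1-\kappa-\sum_{j=0}^{J}(\beta-j\omega)\le1-\kappa-\sum_{j=0}^{n-1}(\beta-j\omega)=-\frac\kappa2.$$

**Contradiction.** The blocks $\{k-J,\dots,k\}$ of distinct large late indices are disjoint, and $G_k\le0$ at all other large indices. As $z_k\ge0$, only finitely many indices are late.

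Hence $z_k$ is eventually nonincreasing and $G_k\to0$. This forces $y_k>l$, and therefore $m_k=l$, for all large $k$. Now (A.4) and (B.1) give $\limsup G_k\le-\kappa$, a contradiction.

Thus $\limsup y_k>l+1-\beta_n$, which is (7). For $n=2$ and $0\le\omega\le1/3$, we have $l+1-\beta_2=l+(1-\omega)/2\ge D$, so $E>\alpha$. ∎

## Appendix C. Proof of Theorem 1

**A test for patterns.** Put $\eta:=1-\omega$. The first condition in (8) means that, for some real $b,c_0$,
$$z_k\equiv Q(k):=\tfrac\eta2(k-b)^2+c_0.$$
The increments $Q(k)-Q(k-1)=\eta(k-b-\frac12)$ have spacing $\eta$. For each $j\in\mathbb Z$, exactly one index $k=k_j$ has its increment in $[j-\eta,j)$. Write
$$k_j-b=\frac j\eta+\rho_j,\qquad \rho_j\in[-\tfrac12,\tfrac12).$$
That increment is $j-\sigma_j$, where $\sigma_j:=\eta(\frac12-\rho_j)\in(0,\eta]$. Define
$$R(j):=\frac{j^2}{2\eta}+bj-c_0.$$
Expanding $Q(k_j)$ and using $j\rho_j=jk_j-jb-j^2/\eta$ gives
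$$Q(k_j)\equiv\tfrac\eta2\rho_j^2-R(j),\qquad Q(k_j-1)\equiv\tfrac\eta2(1-\rho_j)^2-R(j).\tag{C.1}$$
The interval $I_j:=\big(\frac\eta2\rho_j^2,\frac\eta2(1-\rho_j)^2\big)$ has length $\sigma_j$. We obtain two criteria.

(a) *For a pattern, $\rho_j>-\frac12$ implies $R(j)\notin I_j+\mathbb Z$.* Otherwise (C.1) gives $0<z_{k_j-1}<\sigma_j$. Then $z_{k_j}-z_{k_j-1}=1-\sigma_j>\omega$, contrary to (8).

(b) *If no $R(j)$ lies in $(0,9\eta/8]+\mathbb Z$, then $z_k:=\{Q(k)\}$ is a pattern with all increments less than $\omega$.* Indeed, an increment in $[\omega,1)$ can only occur at some $k_j$, and then equals $1-\sigma_j$. This requires $0\le z_{k_j-1}<\sigma_j$. By (C.1), $R(j)$ would be congruent to a point of $\big(\frac\eta2\rho_j^2,\frac\eta2(1-\rho_j)^2\big]\subset(0,9\eta/8]$.

**Proof of (i).** Take a pattern. By (a), the points $(\rho_j,R(j))$ avoid the box $(-\frac12,0)\times(\frac\eta8,\frac\eta2)$ modulo $\mathbb Z^2$. Let $A$ and $B$ be the 1-periodic symmetric tent functions of integral one that are positive exactly on the two sides of this box. Then $A(\rho_j)B(R(j))=0$ for all $j$.

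A tent of half-width $w$ has Fourier coefficients of modulus at most $\min(1,(\pi uw)^{-2})$. Comparison with an integral shows that the sum of these moduli over the nonzero multiples $u$ of an integer $s\ge1$ is at most $2/(sw)$. This bound is $8/s$ for $A$ and $32/(3s\eta)$ for $B$.

Let $M(u,v)$ be the mean of $e^{2\pi\mathrm i\Pi(j)}$, where $\Pi(j):=uR(j)-v(b+j/\eta)$. It exists because this sequence is either periodic or covered by Weyl's theorem. Since $\rho_j\equiv-b-j/\eta$, averaging the absolutely convergent Fourier series yields
$$1\le\sum_{(u,v)\ne(0,0)}|\hat B(u)|\,|\hat A(v)|\,|M(u,v)|.\tag{C.2}$$
For irrational $\eta$, the right-hand side vanishes. Hence $\eta=p/q$ in lowest terms.

Now $M(0,v)=0$ unless $p\mid v$. For $u\ne0$, either $M(u,v)=0$ or the sequence has a period $L$ divisible by $p$. In the latter case,
$$|M(u,v)|^2=\frac1{L^2}\sum_{t=1}^L\sum_{j=1}^Le^{2\pi\mathrm i(\Pi(j+t)-\Pi(j))}.$$
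The coefficient of $j$ in $\Pi(j+t)-\Pi(j)$ is $utq/p$, so the inner sum vanishes unless $p\mid ut$. Thus $|M(u,v)|^2\le\gcd(u,p)/p$.

Group the terms of (C.2) by $s=\gcd(u,p)$ and use $\sum_v|\hat A(v)|\le9$. This gives
$$1\le\frac8p+9\sum_{s\mid p}\sqrt{\frac sp}\,\frac{32}{3s\eta}\le\frac{104\operatorname{div}(p)}{\eta\sqrt p},$$
where $\operatorname{div}(p)$ is the number of divisors of $p$. Since $\operatorname{div}(p)=p^{o(1)}$, we get $p\le C_\varepsilon\eta^{-2-\varepsilon}$. The bound on $q=p/\eta$ follows.

If a pattern had an irrational increment, $b$ would be irrational. For $j\in2p\mathbb Z$, the number $\rho_j\equiv-b$ would then be constant and irrational, while $R(j)\equiv bj-c_0$ would be dense modulo 1. This contradicts (a).

**Proof of (iii).** Take $\eta=p/q$, $b=q/(2p)$ and $c_0=0$. Then $R(j)=qj(j+1)/(2p)\in\frac1p\mathbb Z$. Since $9\eta/8<1/p$, criterion (b) applies. The pattern is periodic, lies in $[0,1)$ and has no increment equal to $\omega$, so it is regular.

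**Proof of (ii).** The value $1/2$ is covered by (iii). Let $\omega<1/2$ have reduced denominator $q$ and a pattern with increments $u_k$. These have mean zero. Let $\bar u_k\in(\omega-1,\omega]$ be congruent to $u_k$, so that $u_k\le\bar u_k$. By (M),
$$0\le\operatorname{mean}(\bar u)\le\omega-\tfrac12+\tfrac1{2q}\le0.$$
The last inequality holds because $\frac12-\omega$ is a positive multiple of $\frac1{2q}$.

Equality therefore holds throughout. It follows that $q=2n+1$ and $\omega=n/q$, and that $q\bar u_k$ cycles through
$$-n,\ 1,\ 1-n,\ 2,\ \dots,\ -1,\ n,\ 0.\tag{C.3}$$
The nonnegative integers $\bar u_k-u_k$ have mean zero, so they vanish on arbitrarily long stretches.

For $1\le i\le n$, the partial sums of (C.3) after $2i-1$ and $2i$ terms are $-i(n+1-i)$ and $-i(n-i)$. Their maximum is $0$ and their minimum is $-\lfloor(n+1)^2/4\rfloor$. As $z_k\in[0,1]$, we need $\lfloor(n+1)^2/4\rfloor\le2n+1$, which is equivalent to $n\le6$.

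Conversely, for $n\le6$ this inequality is strict. Dividing the partial sums by $q$ and adding one gives a periodic pattern with range less than one. Its only increment equal to $\omega$ in a period ends at its maximum. It is therefore regular. ∎

**Remark 2.** By (iii), the exponent 3 in (i) cannot be replaced by one below 2. The best exponent is tied to a classical problem.

Let $p$ be an odd prime, and let $N+1,\dots,N+H$ have the same nonzero Legendre symbol. Choose $q$ with $0<q-9p^2/(8H)\le p$ such that $q(p+1)/2$ has the opposite symbol. For $b=q/2$ and $c_0=N/p$, we get $R(j)\equiv\big(q\frac{p+1}2j^2-N\big)/p$. This avoids $(0,H/p]+\mathbb Z$, so $1-p/q\in\mathcal S$ by (b).

A bound $q=O(\eta^{-\theta})$ on $\mathcal S$ would thus give $H=O(p^{(\theta-2)/(\theta-1)})$. Any $\theta<7/3$ would improve on Burgess' estimate $H=O(p^{1/4}\log p)$ [10].

## Appendix D. Proof of Theorem 2

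**Limit orbits.** For $0<d<\infty$, let $\psi_d(y):=\int_0^{[y]_+}\min(1,u/d)\,du$. Put $\psi_0(y):=[y]_+$ and $\psi_\infty:=0$.

Let $\omega_0\in(0,1)$, $D_0:=l+\omega_0$ and $d\in[0,\infty]$. A *limit orbit* is a sequence $(y_k,z_k)_{k\in\mathbb Z}$ with $y_k\le D_0$, $z_k\in[0,1]$ and
$$y_k-y_{k-1}+D_0\in\{l,l+1,\dots\},\qquad z_k-z_{k-1}=\psi_d(y_k)-l.\tag{D.1}$$

**Lemma 2.** *For every limit orbit, $d\le\omega_0$ and $y_k\ge d$ for all $k$. Consequently $z_k-z_{k-1}=y_k-d/2-l$, and $(z_k)$ is a pattern for $\omega_0$.*

*Proof.* Put $\eta:=1-\omega_0$. Let $\bar y_k\in(D_0-1,D_0]$ be congruent to $y_k$. Then $y_k\le\bar y_k$ and $\bar y_k>\omega_0$. If $\omega_0$ has denominator $q$, then $1/q\le\eta$. So, whether $\omega_0$ is rational or not, (M) gives
$$\operatorname{mean}(\bar y)\le D_0-\tfrac12+\tfrac\eta2=l+\tfrac{\omega_0}2.$$
If $d>\omega_0$, then $\psi_d(y_k)\le\bar y_k-\omega_0+\omega_0^2/(2d)$. The right-hand side has mean less than $l$, so $z_k\to-\infty$, which is impossible. Hence $d\le\omega_0$.

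If $l\ge2$, then $\psi_d(y_k)\ge l-1$, so $y_k\ge1>d$. Let $l=1$ and suppose, after shifting the index, that $y_0<d$.

If $y_0\le0$, then $y_{-1}\le y_0+\omega_0\le\omega_0$ by (D.1). This gives $z_0-z_{-2}\le\omega_0-2<-1$, which is impossible.

If $0<y_0<d$, let $J:=\lceil y_0/\eta\rceil$. For $1\le j\le J$, the number $y_0+1-j\eta$ is congruent to $y_{-j}$ and lies in $(\omega_0,1+\omega_0]$. It therefore equals $\bar y_{-j}$. Since $d\le\omega_0$,
$$\psi_d(y_{-j})-1\le y_0-j\eta-d/2.$$
Using $\psi_d(y_0)\le y_0/2$ and $J\eta\ge y_0$, we obtain
$$z_0-z_{-J-1}\le\frac{y_0}2-1+J\Big(y_0-\frac d2\Big)-\frac{(J+1)y_0}2=-1+\frac J2(y_0-d)<-1.$$
This is again impossible.

Thus $y_k\ge d$ and $\psi_d(y_k)=y_k-d/2$ for all $k$. Both conditions in (8) now follow from (D.1) and $y_k\le D_0$. ∎

**Passage to the limit.** Suppose that Theorem 2 fails for some $\varepsilon$. For each $i\ge2$ there is then a design with $a\le1/i$ and $0\le\omega\le1-\varepsilon$, and a solution with $E\le(1+1/i)\alpha$, for which the conclusion is false. We suppress the index $i$. All $o(1)$ terms refer to $i\to\infty$ and are uniform in $k$.

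Along a subsequence, $\omega\to\omega_0\le1-\varepsilon$ and $D\delta\to d\in[0,\infty]$. Set $D_0:=l+\omega_0$. By Lemma 1,
$$\limsup_k y_k\le D\,\frac{\ln(1-(1+1/i)a)}{\ln(1-a)}=D+o(1).$$
Proposition 1 with $n=2$ gives $\limsup y_k>l+(1-\omega)/2$. Hence $\omega_0\ge1/3$.

The values $y_k$ are also bounded below. If $y_k\le0$, then (A.1) forces $l=1$, $z_{k-1}=1$ and $z_k=0$. This cannot occur at two consecutive indices. So, for $k\ge4$, we then have $y_{k-1}>0$ and $y_k>f(0)+1\ge1-D\ge-1$.

We can therefore choose $K_i\ge i+4$ such that
$$-1\le y_k\le D+o(1)\qquad(k\ge K_i-i).$$
On this range $\psi(f(y_k))=o(1)$. By (A.3), $f(y)\to y-D_0$ locally uniformly. Since $(1-e^{-hu})/a\to u/D_0$, dominated convergence in (5) gives $\psi\to\psi_d$ locally uniformly. A diagonal argument applied to (A.1) now yields the following principle.

**(L)** Along any subsequence, and for any choice of $k_i\ge K_i$, the shifted sequences $(y_{k_i+k},z_{k_i+k})_k$ have a further subsequence that converges termwise to a limit orbit with parameters $\omega_0$ and $d$.

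By (L) and Lemma 2, $\omega_0\in\mathcal S$ and $d\le\omega_0$. Moreover, $\inf_{k\ge K_i}y_k\ge d-o(1)$, since otherwise (L) would produce a limit orbit with $y_0<d$. Hence
$$z_k-z_{k-1}=y_k-d/2-l+o(1)\qquad(k\ge K_i).\tag{D.2}$$

**Locking of the launch rate.** By Theorem 1(i), $\omega_0$ is rational, with denominator $q$ say. Define
$$\theta_k:=y_k+kD_0-\sum_{j=1}^km_j.$$
Then $\theta_k-y_k\in\frac1q\mathbb Z$, and for $k\ge K_i$,
$$\theta_{k+1}-\theta_k=D_0-g(y_k)=o(1).$$
Suppose that $(\theta_k)_{k\ge K_i}$ is unbounded for infinitely many $i$. As its steps are $o(1)$, it passes within $o(1)$ of the set $d/2+\sqrt2+\mathbb Z$ at some index $k_i\ge K_i$. By (L), there is a limit orbit with $y_0-d/2\in\sqrt2+\frac1q\mathbb Z$. By Lemma 2, its residues form a pattern with an irrational increment. This contradicts Theorem 1(i).

So, for each large $i$, the sequence $(\theta_k)$ is bounded, and the long-run average of $g(y_k)$ is exactly $D_0$.

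**Location of the window.** Since $z_k$ is bounded, (D.2) shows that all limit points of the averages of $y_k$ equal $l+d/2+o(1)$. Averaging (A.3) gives $D_0=D-a(D-l-d/2+o(1))$, that is,
$$\omega-\omega_0=a\big(\omega_0-d/2+o(1)\big).$$
Because $0<\omega_0/2\le\omega_0-d/2\le\omega_0<1$, this gives (9) for large $i$. Because $d=(l+\omega_0)\delta+o(1)$, it also gives (10). This contradicts the choice of the designs. ∎

## Appendix E. Proof of Theorem 3

**The schedule.** Let $(w_k)$ be a regular pattern for $\omega_0$, with period $P$ and mean $\bar w$. Put
$$D_0:=l+\omega_0,\qquad s_k:=l+w_k-w_{k-1},\qquad m_k:=s_k-s_{k-1}+D_0.$$
Then $l-1<s_k\le D_0$. By (8), $m_k$ is an integer, and $m_k\ge s_k$ gives $m_k\ge l$. The means of $(s_k)$ and $(m_k)$ are $l$ and $D_0$.

For $h>0$, let $(\nu_k)$ be the $P$-periodic solution of $\nu_k=e^{-hm_k}(\nu_{k-1}+1)$. It is the density before launch $k$, in units of $\alpha$, under this schedule. Explicitly,
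$$\nu_k=\frac{\sum_{j=0}^{P-1}e^{-h(m_k+\dots+m_{k-j})}}{1-e^{-hPD_0}}=\frac{1+O(h)}{hD_0}.$$

**Choice of parameters.** Set $d:=h^2$ and
$$\lambda:=\int_0^d\Big(1-\frac{1-e^{-hu}}{1-e^{-hd}}\Big)du\in(0,h^2).$$
Define $a=a(h)$ by requiring that $\hat y_k:=-h^{-1}\ln(a\nu_k)$ has mean $l+\lambda$. Then $a(h)=hD_0(1+O(h))$. This function is continuous, so it takes every sufficiently small positive value. Also $D=D_0+O(h)$.

Choose the threshold through $\delta:=(1-e^{-hd})/a$. Then $\psi(y)=y-\lambda$ for $y\ge d$. By construction, $\hat y_k=f(\hat y_{k-1})+m_k$.

**The cycle stays below $\alpha$.** The periodic sequence $v_k:=\hat y_k-s_k$ has mean $\lambda=O(h^2)$ and satisfies
$$v_{k+1}-v_k=D_0-g(\hat y_k).\tag{E.1}$$
Since $g(\hat y_k)=h^{-1}\ln(1+1/\nu_k)=D_0+O(h)$, we have $v_k=O(h)$. By (A.3),
$$g(\hat y_k)=D-a(D_0-s_k)+O(h^2).$$
Averaging (E.1) over a period gives $D=D_0+a\omega_0+O(h^2)$, as claimed in the theorem.

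Substituting this into (E.1) gives $v_{k+1}-v_k=-a(w_k-w_{k-1})+O(h^2)$. Hence $v_k=a(\bar w-w_{k-1})+O(h^2)$, and
$$D-\hat y_k=D_0-s_k+a(\omega_0+w_{k-1}-\bar w)+O(h^2).$$
If $s_k<D_0$, this is positive for small $h$. If $s_k=D_0$, it equals $a(w_k-\bar w)+O(h^2)$, which is positive by regularity. Thus $d<\hat y_k<D$ for all $k$ when $h$ is small.

**The controller follows the schedule.** Let $(\hat z_k)$ be the sequence with increments $\hat y_k-\lambda-l$ and minimum zero. It is periodic because these increments have mean zero. Its maximum is $\max w-\min w+O(h)$, which is less than $1-\lambda$ for small $h$. Fix such an $h$, and shift the index so that $\hat z_0=0$.

Start from $x(0,0)=r-\alpha(\nu_0+1)+\vartheta$ with $\vartheta>0$ small, so that $-\alpha<x(0,0)<0$. Under the schedule $(m_k)$, the perturbation decays exponentially. Hence $0<y_k-\hat y_k\le C\vartheta e^{-hk}$ for $k\ge1$, with $C$ independent of $k$ and $\vartheta$.

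For all sufficiently small $\vartheta$, we thus have $d<y_k<D$. The error is negative after each launch, and the residues are
$$z_k=\hat z_k+\sum_{j=1}^k(y_j-\hat y_j)\in(0,1-\lambda)\qquad(k\ge1).$$
At the slot scheduled for launch $k$, we have $\zeta=l+z_k>l$, so the launch is forced. At any slot strictly between launches $k-1$ and $k$,
$$\zeta\le z_{k-1}+[y_k-1]_+=\max(z_{k-1},\,z_k+\lambda+l-1)<l,$$
so no launch is possible. By induction, the scheduled trajectory is the unique solution. Since $0<y_k<D$ at every launch, $|x|<\alpha$ throughout. ∎

## Appendix F. Proof of Proposition 2

Item (ii) was proved in Appendices A, B, D and E.

For (i), the condition on $\Delta$ means that $\psi'(y)=1$ for $y\ge d:=\omega-1>0$. Suppose that $f(y_{k-1})\le d$ for some $k\ge3$.

- If $m_k=l$, then $y_k\le d+l$.
- If $m_k>l$, the preceding slot was available and unused. Then $\psi(y_k-1)-\psi(d)\le l$, so $y_k\le d+l+1$.

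In both cases $y_k\le D$, so $f(y_k)\le0\le d$. By induction $y_j\le D$ for all $j\ge k$, and $E\le\alpha$.

Otherwise $f(y_{k-1})>d$ for all $k\ge3$. Then (A.1) gives $z_k-z_{k-1}=m_k-l$, so $m_k=l$ eventually. By (A.4), $f(y_k)$ converges to a nonpositive limit, a contradiction.

Finally, (A.1) gives $\psi(y_k)\ge l-1>0$. Launches therefore occur at $x>0$, and eventually $x>-\alpha$. ∎
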